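# Isomorphic embedding of $S_E^n$, $E\subset L_r$, $1\le r<2$, into $S_r^{(1+\varepsilon)n}$: the order of the least distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1\le r<2$, and let $E$ be a symmetric norm on $\mathbb R^n$ which embeds isometrically into $L_r$. We determine, up to factors depending only on $r$, the least distortion with which the real matrix ideal $S_E^n$ embeds into the Schatten class $S_r^{n+k}$, $1\le k\le n$. It is always $O_r(\sqrt{n/k})$. For $S_p^n$, $1\le p\le2$, in the trace class $S_1^{n+k}$, it is of order $(n/k)^{1-1/p}$.

## 1 Introduction

By a theorem of Kashin [K], $\ell_2^n$ embeds into $\ell_1^{(1+\varepsilon)n}$ with distortion depending only on $\varepsilon$. Milman and Schechtman asked whether the same holds for $\ell_p^n$, $1<p<2$, which was known to embed into $\ell_1^{Cn}$ [J-S1]. Naor and Zvavitch [N-Z] obtained a distortion which is a power of $\log n$. Johnson and Schechtman [J-S2] removed the dependence on $n$, and Friedland and Guédon [F-G] reached the bound $C_p(\varepsilon^{-1}\log(1+\varepsilon^{-1}))^{1-1/p}$.

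We study the same question for matrices. A norm $E$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and changes of sign. The ideal $S_E^n$ is the space $M_n$ of real $n\times n$ matrices, normed by $\|x\|_E=\|\sigma(x)\|_E$, where $\sigma_1(x)\ge\sigma_2(x)\ge\dots$ are the singular values. For $E=\ell_r^n$ this is the Schatten class $S_r^n$, whose norm we write $\|x\|_r$. Let $\kappa_r(E,m)$ be the least distortion of a linear embedding of $S_E^n$ into $S_r^m$.

The case $E=\ell_2^n$ concerns Euclidean sections of Schatten classes, for which see [S-T], [C-D] and [H-P-V]. For other norms, Junge [J] embedded $S_p$, $1<p<2$, into a noncommutative $L_1$ space. The result closest to ours is due to Junge, Sukochev and Zanin [J-S-Z]: an operator ideal other than $S_r$, whose sequence space embeds into $L_r$, embeds into the $L_r$ space of the hyperfinite $\mathrm{II}_1$ factor. These are infinite dimensional statements, and the related finite dimensional construction of [J-P] uses matrices of order $n^{n^2}$. The problem of reducing the order of the matrices for subspaces of $S_r$ is discussed in [Sc] and [N-P-S].

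We show that order $(1+\varepsilon)n$ suffices whenever $E$ embeds into $L_r$, and we find the distortion for each such norm.

**Theorem** *For every $1\le r<2$ there is a constant $C$ with the following property. Let $1\le k\le n$, and let $E$ be a symmetric norm on $\mathbb R^n$ which embeds into $L_r$ with distortion $K$. Put*
$$\varphi(j)=\|e_1+\dots+e_j\|_E,\qquad s=\Big\lceil n\,(k/n)^{\frac r{2-r}}\Big\rceil,\qquad \Delta=\Big(\frac ns\Big)^{1/r}\frac{\varphi(s)}{\varphi(n)}.$$
*Then*
$$\frac{\Delta}{CK^2}\le\kappa_r(E,n+k)\le CK^2\Delta .$$
*Moreover, $\kappa_r(E,n+k)\le CK\sqrt{n/k}$.*

For the trace class we have $s=k$, so $\Delta=n\varphi(k)/(k\varphi(n))$. This case covers the $2$-concave Orlicz norms [B-D] and the Lorentz norms $\ell_{p,u}^n$, $1\le u\le p<2$ [Sü]. When $r\le p\le2$, the space $\ell_p^n$ is isometric to a subspace of $L_r$. Hence, with constants independent of $p$,
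$$\kappa_r(\ell_p^n,n+k)\asymp\min\Big\{n^{\frac1r-\frac1p},\ (n/k)^{\frac{p-r}{p(2-r)}}\Big\}.$$

From [F-G] we take the idea of combining the identity with a small random operator. We construct $S:M_n\to M_b$, with $b$ of order $\sqrt{nk}$, which reproduces $\|x\|_E$ up to constant factors and an additive error of order $\|x\|_r$. A rearrangement of the entries then makes room for both $x$ and $Sx$ in one matrix of order $n+k$.

There are two difficulties in constructing $S$. The first is the one pointed out in [N-Z]: the deviation estimates are too weak for a net of the unit sphere. We therefore count singular values at one height at a time, with a different net for each height. The second is that $E$ is in general an average of many Orlicz norms, and we cannot afford a block for each of them. We arrange these norms in a tree, and let two of them share their random matrices for as long as they agree.

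## 2 The main lemmas

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$. In this section $E$ is symmetric and *isometric* to a subspace of $L_r$. We use three known facts.

*Concentration.* If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$, and each of the events $\pm(f-\mathbb Ef)\ge Lu$ has probability at most $e^{-u^2/2}$. The minimum of $N$ such functions with a common mean $\mu$ has expectation at least $\mu-L\sqrt{2\log N}$. The expected operator norm of a standard Gaussian $a\times a'$ matrix is at most $\sqrt a+\sqrt{a'}$.

*Nets.* Let $0<\delta<1$. The $n\times\rho$ matrices with orthonormal columns have a $\delta$-net of size $(3/\delta)^{n\rho}$ in the operator norm. By the singular value decomposition, the matrices of rank at most $\rho$ in the unit ball of $S_\infty^n$, or of $S_2^n$, have a $\delta$-net of size $(C/\delta)^{3n\rho}$ in the respective norm.

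*Gaussian tensors* ([H-T], [P]). Let $A_i$ be matrices with at most $N$ rows and columns, and let $\Gamma_i$ be independent $b\times b$ matrices with independent $N(0,1/b)$ entries. Then
$$\mathbb E\Big\|\sum A_i\otimes\Gamma_i\Big\|_\infty\lesssim\Big(1+\sqrt{\tfrac{\log N}b}\Big)\max\Big\{\Big\|\sum A_i^*A_i\Big\|_\infty,\Big\|\sum A_iA_i^*\Big\|_\infty\Big\}^{1/2}.\tag{1}$$
The references treat complex Gaussians, and the real case follows by taking real parts.

For a matrix $y$ of any shape put
$$\Psi(y)=\sum_i\min\{1,\sigma_i(y)^2\}=\min\{\operatorname{rank}y'+\|y''\|_2^2:\ y=y'+y''\}.$$
Thus $\Psi(y+z)\le2\Psi(y)+2\Psi(z)$ and $\Psi(y)\le\min\{\|y\|_1,\|y\|_2^2\}$. If $yy^*\ge zz^*$ then $\Psi(y)\ge\Psi(z)$. Since $\|\sigma(y)-\sigma(z)\|_2\le\|y-z\|_2$, the function $\Psi^{1/2}$ is $1$-Lipschitz for $\|\cdot\|_2$. Finally, because $r<2$,
$$\int_0^\infty\Psi(y/\lambda)\lambda^{r-1}d\lambda\asymp\sum_{\lambda\in2^{\mathbb Z}}\lambda^r\Psi(y/\lambda)\asymp\|y\|_r^r.\tag{2}$$

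The first lemma turns an empty strip into an empty square. It is in the spirit of the finite dimensional decomposition method of [B-D-G-J-N].

**Lemma 1** *Let $n\ge2$ and $1\le k\le n$. There is a linear map $J:M_n\to M_{n+k}$ with $\frac14\|x\|_r\le\|Jx\|_r\le4\|x\|_r$, such that all the matrices $Jx$ vanish on a fixed square submatrix of order $b_*$, where $\sqrt{nk}/5\le b_*\le\sqrt{nk}$.*

**Proof:** Put $k'=\min\{k,\lfloor n/2\rfloor\}$, and let $L\ge0$ be maximal with $2\cdot4^Lk'\le n$. Regard $x$ as the upper left corner of a matrix of order $n+k$. Choose disjoint sets of rows $R_0,\dots,R_L$ and disjoint sets of columns $C_0,\dots,C_L$ with
$$|R_i|=2^ik',\qquad|C_i|=2^{2L-i}k',$$
taking $R_0$ among the last $k$ rows. Call $R_i\times C_i$ block $i$. Block $0$ is empty.

For each $1\le i\le L$, the map $J$ moves the upper half of block $i$ to the left half of block $i-1$, and the lower half to the right half. Entries outside the blocks stay in place. This empties block $L$, a square of order $b_*=2^Lk'$, and $nk/24\le b_*^2\le nk$.

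Restriction to a union of rectangles with pairwise disjoint rows and pairwise disjoint columns is a contraction on $S_r$. Write $x=x^0+x^1+x^2$, where $x^1$ consists of the upper halves and $x^2$ of the lower halves. Then $x^1$, $x^2$ and $x^1+x^2$ have norm at most $\|x\|_r$, so $\|x^0\|_r\le2\|x\|_r$. The map $J$ preserves the singular values of each $x^i$. Hence $\|Jx\|_r\le4\|x\|_r$. The same argument for $Jx$, with left and right halves, gives the other inequality. $\square$

Let $g_1,\dots,g_n\in L_r(\mu)$ be the images of the unit vectors of $E$. By symmetry and Khintchine's inequality,
$$\|x\|_E^r\asymp\int\mathbb E_\pi\Big(\sum_i\sigma_i(x)^2g_{\pi(i)}^2\Big)^{r/2}d\mu,\tag{3}$$
where $\pi$ is a uniform random permutation.

**Lemma 2** *For $x\in M_n$,*
$$\varphi(n)n^{-1/r}\|x\|_r\lesssim\|x\|_E\lesssim\varphi(1)\|x\|_r.\tag{4}$$
*If $1\le u\le n$ is an integer and $\|x\|_2^2\ge u\|x\|_\infty^2$, then*
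$$\|x\|_E\gtrsim\varphi(u)u^{-1/2}\|x\|_2.\tag{5}$$

**Proof:** The right inequality in (4) follows from (3) and the subadditivity of $t^{r/2}$. The right side of (3) is a symmetric convex function of the vector $(\sigma_i^r)$. Averaging the coordinates of this vector gives the left inequality.

The right side of (3) is also a symmetric concave function of $(\sigma_i^2)$. Under the assumption of (5), this vector is a convex combination of permutations of $u^{-1}\|x\|_2^2(e_1+\dots+e_u)$. This proves (5). $\square$

Fix $B=2^{15}$ and $\Theta=2^{128}$. A *tree of depth $h$* is a sequence of functions $a_0=1,a_1,\dots,a_h$ on $[0,1)$ such that $a_t$ is constant on each interval $[jB^{-t},(j+1)B^{-t})$ and, at every point,
$$a_t\ge\Theta^{-2t},\qquad\sum_t\Theta^ta_t^2\le9.\tag{6}$$
Given a tree and $u>0$, put
$$Q_u(x)=\int_0^1\min\Big\{u,\ \sum_t\Theta^t\Psi(a_t(\omega)x)\Big\}\,d\omega.$$

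**Lemma 3** *Let $1\le s\le n$ and $\Theta^h\ge s$, and suppose that $\varphi(s)=s^{1/r}$. There is a tree of depth $h$ such that, for all $x\in M_n$,*
$$\|x\|_E^r+\|x\|_r^r\asymp\int_0^\infty Q_s(x/\lambda)\lambda^{r-1}d\lambda+\|x\|_r^r.$$

**Proof:** For a function $f\ge0$ on $(0,\infty)$ define
$$N_x(f)=\int_0^\infty\min\Big\{s,\int_0^\infty\Psi(f(u)x/\lambda)\,du\Big\}\lambda^{r-1}d\lambda.$$
This functional is monotone and homogeneous of degree $r$ in $f$. Moreover,
$$N_x(\sup_lf_l)\le\sum_lN_x(f_l),\qquad N_x(f(\cdot/2))\le2N_x(f),\qquad N_x(f)\lesssim\|x\|_r^r\int f^r.\tag{7}$$
We identify a sequence $\alpha=(\alpha_0,\dots,\alpha_h)$ with the step function taking the values $\alpha_t$ on consecutive intervals of lengths $\Theta^t$. The integral in the lemma is then $\int_0^1N_x(a(\omega))\,d\omega$.

*Step 1.* We begin with a form of the permutation estimate of Kwapień and Schütt [K-S]. Let $0\le z_{ij}\le1$, $Z=\sum_iz_{i\pi(i)}$ and $q=\mathbb EZ$. Then $\mathbb EZ^2\le q+2q^2$. By Cauchy–Schwarz,
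$$q^2\le\mathbb E\min\{1,Z\}\cdot\mathbb E(Z+Z^2).$$
Together with Jensen's inequality, this gives $\mathbb E\min\{1,Z\}\asymp\min\{1,q\}$.

Let $f_\omega$ be the nonincreasing function which takes the values $|g_j(\omega)|$ on intervals of length $s/n$ and vanishes beyond $s$. Apply the last estimate to $z_{ij}=\min\{1,\sigma_i(x)^2g_j(\omega)^2/\lambda^2\}$ and integrate in $\lambda$. After replacing $\mu$ by $\mu/s$, formula (3) becomes
$$\|x\|_E^r\asymp\int N_x(f_\omega)\,d\mu.\tag{8}$$

*Step 2.* Put $\tilde f(u)=\sup_{l\ge0}4^{-l}f_\omega(2^{-l}u)$ and $\alpha_t(\omega)=\tilde f(\Theta^t)$. The function $\tilde f$ is nonincreasing and $\tilde f(2u)\ge\tilde f(u)/4$. Hence
$$\Theta^{-2}\alpha_t\le\alpha_{t+1}\le\alpha_t.\tag{9}$$
By (7), $N_x(\tilde f)\le2N_x(f_\omega)$. Splitting the $u$-axis at the points $\Theta^t$, we obtain
$$N_x(\alpha)\lesssim N_x(f_\omega)\lesssim N_x(\alpha)+\|x\|_r^r\int_0^1f_\omega^r.$$

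Let $A=(\sum_t\Theta^t\alpha_t^2)^{1/2}$, and let $e$ be an orthogonal projection of rank $s$. Restricting the inner integral to $u\le1$ gives $N_e(f_\omega)\gtrsim s\int_0^1f_\omega^r$. Restricting the outer integral to $\lambda\ge A$ gives $N_e(\alpha)\gtrsim sA^r$. Since $\|e\|_E^r=s$, it follows from (8) that $\int\!\int_0^1f_\omega^r\,du\,d\mu\lesssim1$ and $\int A^rd\mu\lesssim1$. In particular,
$$\|x\|_E^r+\|x\|_r^r\asymp\int N_x(\alpha)\,d\mu+\|x\|_r^r.\tag{10}$$

*Step 3.* Let $w$ be the probability density proportional to
$$\frac{A^r}{2\int A^rd\mu}+\sum_t\frac{2^{-t-2}\alpha_t^r}{\int\alpha_t^rd\mu}.$$
Discard the set where $w=0$. Replace $\mu$ by $w\mu$ and $\alpha$ by $cw^{-1/r}\alpha$, with a small constant $c$. Then (9) and (10) remain valid, $\mu$ is a probability measure, and
$$A\le1,\qquad\alpha_t^r\le2^{t+2}\int\alpha_t^rd\mu.$$

Let $\beta_t$ be the least power of two which is at least $\max\{\alpha_t,\Theta^{-2t}\}$. By (7) and the convergence of $\sum\Theta^{t(1-2r)}$, formula (10) holds with $\beta$ in place of $\alpha$. Also $\beta_0=1$, the sequence $\beta$ satisfies (6), and $\beta_t^r\le2^{t+4}\int\beta_t^rd\mu$.

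*Step 4.* By (9), the ratio $\beta_{t+1}/\beta_t$ takes at most $257$ values. Realize the distribution of $\beta$ on $[0,1)$, listing its values in lexicographic order. Then $\beta_t$ is a step function with at most $257^t$ steps.

On each interval $[jB^{-t},(j+1)B^{-t})$ let $a_t$ be the minimum of $\beta_t$. This is a tree, $a\le\beta$, and the set $\{a_t\ne\beta_t\}$ has measure at most $(257/B)^t$. Let $\nu_t$ be the value of $N_x$ at the $t$-th unit sequence. By homogeneity and (7),
$$\beta_t^r\nu_t\le N_x(\beta)\le N_x(a)+\sum_{t\ge1}\mathbf 1_{\{a_t\ne\beta_t\}}\beta_t^r\nu_t.$$
Integration gives
$$\int N_x(\beta)\le\int N_x(a)+\sum_{t\ge1}2^{t+4}(257/B)^t\int N_x(\beta).$$
The numerical series has sum less than $1/2$. Thus $\int N_x(a)\asymp\int N_x(\beta)$, which proves the lemma. $\square$

**Lemma 4** *Let $Y$ be a matrix with independent centered Gaussian entries. Suppose that the variances sum to at most $1$ in each row and in each column, and to $M$ altogether. Then $\mathbb E\Psi(Y)\ge M/4$.*

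**Proof:** If $v_{ij}$ are the variances, Wick's formula gives
$$\mathbb E\|Y\|_4^4=\sum_i\Big(\sum_jv_{ij}\Big)^2+\sum_j\Big(\sum_iv_{ij}\Big)^2+\sum_{i,j}v_{ij}^2\le3M.$$
Now use $\min\{1,t\}\ge t-t^2/4$. $\square$

We next realize $Q$ by matrices with few rows. Given $b\times n$ matrices $W_1,\dots,W_N$, write
$$Xx=(W_1x,\dots,W_Nx)$$
for the $b\times nN$ matrix obtained by placing the products side by side.

**Lemma 5** *There is a constant $C_0$ with the following property. Take a tree of depth $h$ and positive integers $b,d$ such that*
$$C_0\le b\le n\le b^2,\qquad B^h\mid b,\qquad B^h\le\sqrt b,\qquad bd\ge C_0n.$$
*Then there are $b\times n$ matrices $W_j$ with $\|\sum W_j^*W_j\|_\infty\le81d$ and $\|\sum W_jW_j^*\|_\infty\le81dn/b$, such that for all $x\in M_n$,*
$$d^{-1}\Psi(Xx)+\Psi(x)\asymp Q_{b/d}(x)+\Psi(x).$$

**Proof:** For $0\le t\le h$, split the $b$ rows into $B^t$ equal consecutive groups, called the nodes of level $t$. For such a node $v$, let $a_v$ be the corresponding value of $a_t$, and put
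$$b_v=bB^{-t},\qquad d_v=d(\Theta/B)^t.$$
With this notation,
$$dQ_{b/d}(x)=\sum_{i=1}^b\min\Big\{1,\ \sum_{v\ni i}\frac{d_v}{b_v}\Psi(a_vx)\Big\}.\tag{11}$$

Take independent standard Gaussian $b_v\times n$ matrices $G_{v,j}$, $1\le j\le d_v$. Our matrices $W$ are the $a_vb_v^{-1/2}G_{v,j}$, placed in the rows of $v$, with zeros elsewhere. Let $G_v$ be the $b_vd_v\times n$ matrix obtained by stacking the $G_{v,j}$. We have $b_vd_v\ge n\ge b_v$, and there are at most $2b$ nodes. Hence, with probability at least $3/4$, every node satisfies
$$\|G_v\|_\infty^2\le9b_vd_v,\qquad\Big\|\sum_jG_{v,j}G_{v,j}^*\Big\|_\infty\le9nd_v.\tag{12}$$
Together with (6), this gives the two norm bounds.

*The upper estimate.* Assume (12). Call $v$ saturated if $\sum_{u\supseteq v}(d_u/b_u)\Psi(a_ux)>1$. By (11), the saturated nodes cover at most $dQ_{b/d}(x)$ rows. This number therefore bounds the joint rank of their blocks in $Xx$. Also by (11),
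$$\sum_{v\text{ not saturated}}d_v\Psi(a_vx)\le dQ_{b/d}(x).$$
For an unsaturated $v$, write $a_vx=x'+x''$ with $\operatorname{rank}x'+\|x''\|_2^2=\Psi(a_vx)$. The blocks of $v$ coming from $x'$ have joint rank at most $d_v\operatorname{rank}x'$. Those coming from $x''$ have total squared Hilbert–Schmidt norm at most $9d_v\|x''\|_2^2$. Distinct nodes occupy disjoint columns, so $\Psi(Xx)\le10\,dQ_{b/d}(x)$.

*The lower estimate.* Round the singular values of $x$ as follows. Put $\tau_i=0$ if $\sigma_i(x)<1$. Otherwise let $\tau_i$ be the largest power of two not exceeding $\min\{\sigma_i(x),\Theta^{2h}\}$. We regard $\tau$ as a diagonal matrix. By (6), $\Psi(a_vx)\le4\Psi(a_v\tau)+a_v^2\Psi(x)$, and so
$$Q_{b/d}(x)\le4Q_{b/d}(\tau)+9\Psi(x).\tag{13}$$
There are at most $(n+1)^{256h+1}\le\exp(C\log^2b)$ possible $\tau$. If $\tau=0$, (13) suffices. Fix $\tau\ne0$.

Going down from the root, choose $\theta_v\in[0,1]$ so that for every row $i$,
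$$\sum_{v\ni i}\theta_v\frac{d_v}{b_v}\Psi(a_v\tau)=\min\Big\{1,\ \sum_{v\ni i}\frac{d_v}{b_v}\Psi(a_v\tau)\Big\}.$$
This is possible because the nodes are nested: keep $\theta_v=1$ until the running sum would pass $1$, and cut it off there.

At a node of level $t$, the nonzero numbers $\sqrt{\theta_v}\min\{1,a_v\tau_i\}$ lie within a factor $\Theta^{2t}$ of each other. Split them into eight classes, each with ratio at most $\Theta^{t/4}$, and keep the class with the largest sum of squares. Let $\zeta_v$ be the diagonal matrix formed by this class, and let $\rho_v$ be its order. Put
$$M_v=d_v\|\zeta_v\|_2^2,\qquad M=\sum_vM_v.$$
Then $M\ge dQ_{b/d}(\tau)/8\ge1/8$. The last inequality uses $a_0=1$.

Consider families $\xi=(\xi_v)$, where $\xi_v$ is an $n\times\rho_v$ matrix with orthonormal columns. Form $Y(\xi)$ by placing side by side the blocks $b_v^{-1/2}G_{v,j}\xi_v\zeta_v$, each in the rows of its node. Put $F(\xi)=\Psi(Y(\xi))^{1/2}$. If the columns of $\xi_v$ are the corresponding left singular vectors of $x$, then $a_v^2xx^*\ge\xi_v\zeta_v^2\xi_v^*$. Consequently, for every $x$ which rounds to $\tau$,
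$$\Psi(Xx)^{1/2}\ge\min_\xi F(\xi).\tag{14}$$

For fixed $\xi$, Lemma 4 applies to $Y(\xi)$. As a function of all the Gaussian entries, $F(\xi)$ is $b^{-1/4}$-Lipschitz, since $b_v\ge\sqrt b$. Thus, for large $C_0$,
$$\mathbb EF(\xi)\ge(M/4-b^{-1/2})^{1/2}\ge0.4\sqrt M.$$
As a function of $G_v$ alone, it has Lipschitz constant at most $L_v=b_v^{-1/2}\|\zeta_v\|_\infty$. By the choice of the classes,
$$L_v^2\rho_v\le\Theta^{t/2}\frac{M_v}{b_vd_v}.$$

Take a $\frac1{30}$-net $\mathcal N_v$ for each $\xi_v$. We minimize over these nets one node at a time. Suppose that the minimum has been taken at some nodes, and that $v$ is next. Condition on all $G_u$ with $u\ne v$. The minimum obtained so far is then a fixed function of $G_v\xi_v$. It is $L_v$-Lipschitz in $G_v$, and its conditional distribution does not depend on $\xi_v$. Minimizing over $\mathcal N_v$ therefore lowers the expectation by at most $CL_v\sqrt{n\rho_v}$.

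There are $B^t$ nodes of level $t$, and for them $b_vd_v=bd(\Theta/B^2)^t$. By Cauchy–Schwarz, the total loss is at most
$$C\sqrt M\Big(\frac n{bd}\sum_t\big(B^3\Theta^{-1/2}\big)^t\Big)^{1/2}\le0.1\sqrt M,$$
if $C_0$ is large.

By concentration, the minimum of $F$ over $\prod_v\mathcal N_v$ is at least $0.2\sqrt M$, except with probability $\exp(-\sqrt b/1600)$. For large $C_0$, this holds for all $\tau$ at once with probability at least $3/4$. Under (12), replacing an arbitrary $\xi$ by a nearest point of the product net changes $Y(\xi)$ by at most $0.1\sqrt M$ in $\|\cdot\|_2$. So (14) gives $\Psi(Xx)\ge M/100$, and (13) completes the proof. $\square$

It remains to reduce the number of columns.

**Lemma 6** *Let $b\le n\le b^2$ and $D=n/b$. Let $W_j$ be $b\times n$ matrices with $\|\sum W_j^*W_j\|_\infty\le D$ and $\|\sum W_jW_j^*\|_\infty\le D^2$. There is a linear map $T:M_n\to M_b$ such that, for all $x$,*
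$$\|Tx\|_r^r+D^{2r-1}\|x\|_r^r\asymp\|Xx\|_r^r+D^{2r-1}\|x\|_r^r.$$

**Proof:** Let $Tx=\sum_jW_jxH_j$, where the $H_j$ are $n\times b$ matrices with independent $N(0,1/b)$ entries. Thus $Tx=(Xx)H$, with $H$ the stack of the $H_j$. Note that $\|Xz\|_2\le\sqrt D\|z\|_2$. We claim that each of the following three properties holds with probability at least $3/4$.

**(a)** *For all $z$, $\|Tz\|_2\lesssim D^{3/2}\|z\|_2$.*

Extend each $H_j$ to $\lceil D\rceil b$ rows and cut it into square blocks $H_{jl}$. Then $T$ is a restriction of $\sum_{j,l}(W_j\otimes e_l^*)\otimes H_{jl}^*$. The two norms on the right of (1) are at most $D$ and $2D^3$, and $\log N\lesssim b$. Now apply Markov's inequality.

**(b)** *If $\operatorname{rank}z\le\rho$, then $Tz=y'+y''$ with $\|y'\|_1\lesssim D\sqrt\rho\,\|z\|_2$ and $\|y''\|_2\lesssim\sqrt D\,\|z\|_2$.*

Consider the norm $|y|_\rho=\inf\{\|y'\|_1+\sqrt{D\rho}\,\|y''\|_2:y=y'+y''\}$. For $\|z\|_2\le1$ we have $\mathbb E|Tz|_\rho\le D\sqrt\rho$. Since $\|(Xz)H\|_1\le\|Xz\|_2\|H\|_2$, the variable $|Tz|_\rho$ is $\sqrt{D/b}$-Lipschitz in the standard Gaussian entries. Hence $|Tz|_\rho\le(1+u)D\sqrt\rho$, except with probability $e^{-u^2n\rho/2}$.

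For a large constant $u$ we may take a union bound over $1\le\rho\le n$ and over $\frac14$-nets of the matrices of rank at most $\rho$ in the unit ball of $S_2^n$. The error of approximation is a sum of two matrices of rank at most $\rho$ and norm at most $\frac14$. So the supremum of $|Tz|_\rho$ is at most twice its maximum on the net. This proves (b).

For the third property we define sets $\mathcal F_t$, $t=0,1,\dots$. Choose integers $\rho_l\ge0$, $l\ge0$, with $\sum(l+1)\rho_l=t$. Choose $z_l$ from a fixed $2^{-l-1}$-net, in the operator norm, of the matrices of rank at most $\rho_l$ and norm at most $2^{l+1}$. Let $\mathcal F_t$ consist of all the sums $\sum_lz_l$ obtained in this way. Then $\mathcal F_0=\{0\}$ and $|\mathcal F_t|\le e^{Cnt}$.

**(c)** *For all $t$ and all $z\in\mathcal F_t$, $\Psi(Tz)+Dt\asymp\Psi(Xz)+Dt$.*

Fix $z$, and put $M=\Psi(Xz)$ and $\sigma=\sigma(Xz)$. The singular values of $Tz$ are distributed as those of $\operatorname{diag}(\sigma)\Gamma$, where $\Gamma$ is $b\times b$ with independent $N(0,1/b)$ entries. With $Y=\operatorname{diag}(\min\{1,\sigma_i\})\Gamma$, we have
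$$\Psi(Y)\le\Psi(\operatorname{diag}(\sigma)\Gamma)\le M+\|Y\|_2^2.$$
Both $\Psi(Y)^{1/2}$ and $\|Y\|_2$ are $b^{-1/2}$-Lipschitz in the standard Gaussian entries. By Lemma 4 and concentration, except with probability $2e^{-u^2/2}$,
$$\tfrac12\sqrt M-\frac{1+u}{\sqrt b}\le\Psi(Tz)^{1/2}\le2\sqrt M+\frac u{\sqrt b}.$$
Taking $u=C'\sqrt{nt}$ and a union bound proves (c).

Fix $T$ with all three properties, and let $x\in M_n$. From now on $\lambda$ and $\mu$ range over $2^{\mathbb Z}$. Put
$$\rho(\lambda)=\#\{i:\sigma_i(x)>\lambda\},\qquad t(\lambda)=\sum_{l\ge0}\rho(2^l\lambda).$$
Then
$$\sum_\lambda\lambda^r\rho(\lambda)\le\sum_\lambda\lambda^rt(\lambda)\lesssim\|x\|_r^r.\tag{15}$$
Approximate separately the parts of $x/\lambda$ with singular values in $(2^l,2^{l+1}]$, $l\ge0$. This gives a matrix $x_\lambda$ with
$$x_\lambda/\lambda\in\mathcal F_{t(\lambda)},\qquad\operatorname{rank}x_\lambda\le\rho(\lambda),\qquad\|x-x_\lambda\|_\infty\le2\lambda.$$
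Apply (c) to $x_\lambda/\lambda$, multiply by $\lambda^r$ and sum. By (2), (15) and the inequality $\Psi(y+z)\le2\Psi(y)+2\Psi(z)$, the lemma will follow from
$$\sum_\lambda\lambda^r\Big[\Psi\Big(\frac{X(x-x_\lambda)}\lambda\Big)+\Psi\Big(\frac{T(x-x_\lambda)}\lambda\Big)\Big]\lesssim D^{2r-1}\|x\|_r^r.\tag{16}$$

Write $x-x_\lambda=\sum_{\mu<\lambda}z_\mu$, where $z_\mu=x_\mu-x_{2\mu}$. This matrix has rank at most $2\rho(\mu)$, and $\|z_\mu\|_2\lesssim\mu\sqrt{\rho(\mu)}$. Hence
$$\lambda^{r/2-1}\|z_\mu\|_2\lesssim(\mu/\lambda)^{1-r/2}\big(\mu^r\rho(\mu)\big)^{1/2}.$$
Young's convolution inequality and (15) give, for $0<\eta\le1$,
$$\sum_\lambda\lambda^{r-2}\Big(\sum_{\mu<\eta\lambda}\|z_\mu\|_2\Big)^2\lesssim\eta^{2-r}\|x\|_r^r.\tag{17}$$
With $\eta=1$, this bounds the $X$ terms of (16) by $CD\|x\|_r^r$.

By (b), $Tz_\mu=y_\mu'+y_\mu''$ with $\|y_\mu'\|_1\lesssim D\mu\rho(\mu)$ and $\|y''_\mu\|_2\lesssim\sqrt D\|z_\mu\|_2$. By (17), the terms $y_\mu''$ also contribute at most $CD\|x\|_r^r$. To finish we distinguish two cases.

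*Case $r>1$.* For $\mu<\lambda/D^2$ we leave $Tz_\mu$ unsplit and use (a). By (17), these terms contribute at most
$$CD^3D^{-2(2-r)}\|x\|_r^r=CD^{2r-1}\|x\|_r^r.$$
For the other $\mu$ we use $\Psi\le\|\cdot\|_1$. The corresponding $y'_\mu$ contribute at most
$$C\sum_\mu D\mu\rho(\mu)\sum_{\mu<\lambda\le D^2\mu}\lambda^{r-1}\lesssim D^{2r-1}\|x\|_r^r.$$

*Case $r=1$.* Factor $y_\mu'=u_\mu v_\mu$ with $\|u_\mu\|_2^2=\|v_\mu\|_2^2=\|y_\mu'\|_1$. Let $u$ be the block row of all the $u_\mu$, and $v$ the block column of all the $v_\mu$. Each partial sum $\sum_{\mu<\lambda}y_\mu'$ equals $u\Pi v$ for an orthogonal projection $\Pi$. Its singular values of index $2l-1$ and $2l$ are thus at most $\sigma_l(u)\sigma_l(v)$, a bound which does not depend on $\lambda$. By (2) and (15), the $y'_\mu$ contribute at most
$$C\sum_l\sigma_l(u)\sigma_l(v)\le C\sum_\mu\|y_\mu'\|_1\lesssim D\|x\|_1.$$

This proves (16) in both cases. $\square$

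The last lemma serves for the lower bound. Here $M_n$ carries its Hilbert–Schmidt inner product, and $\Psi$ is applied to operators between Euclidean spaces.

**Lemma 7** *Let $A$ be a linear map from a Euclidean space into $M_n$, and let $g$ be a standard Gaussian vector in its domain. For every integer $1\le s\le n$ and every $0<\eta\le1$,*
$$\Psi(A)^{1/2}\lesssim\frac{\sqrt s}{\eta\,\varphi(s)}\,\mathbb E\|Ag\|_E+\eta\sqrt{ns}.$$

**Proof:** Every $x\in M_n$ satisfies
$$\|x\|_2\le\frac{C\sqrt s}{\eta\,\varphi(s)}\|x\|_E+\eta\sqrt s\,\|x\|_\infty.\tag{18}$$
Indeed, if $\|x\|_2>\eta\sqrt s\|x\|_\infty$, apply (5) with $u=\max\{1,\lfloor\eta^2s\rfloor\}$. Then use $\varphi(u)\ge u\varphi(s)/s$ and $u\ge\eta^2s/2$.

Let $A_0$ be obtained from $A$ by truncating its singular values at $1$. The covariance of $A_0g$ is dominated both by that of $Ag$ and by the identity. Adding an independent centered vector does not decrease the expectation of a norm. Therefore $\mathbb E\|A_0g\|_E\le\mathbb E\|Ag\|_E$ and $\mathbb E\|A_0g\|_\infty\le2\sqrt n$. Also $\mathbb E\|A_0g\|_2\gtrsim\Psi(A)^{1/2}$. Apply (18) to $A_0g$ and take expectations. $\square$

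## 3 Proof of the theorem

Take an embedding of $E$ into $L_r$ with distortion $K$, and average the $r$-th power of the induced norm over permutations and signs. We obtain a symmetric norm which is $K$-equivalent to $E$ and isometric to a subspace of $L_r$. Passing to it changes each of $\kappa_r$ and $\Delta$ by a factor of at most $K$. We may therefore assume that $K=1$. We also normalize so that
$$\varphi(s)=s^{1/r},\qquad\Delta=n^{1/r}/\varphi(n).$$

By (4), $\|x\|_r\lesssim\Delta\|x\|_E$. Taking a projection of rank $s$ shows that $\Delta\gtrsim1$. Applying (5) to the identity, with $u=s$, gives
$$\Delta\lesssim(n/s)^{1/r-1/2}\le\sqrt{n/k}.$$
Thus the last assertion of the theorem will follow from the upper bound.

**The upper bound.** If $s$ is at most a fixed constant, the inclusion $M_n\subset M_{n+k}$ has distortion $O(\Delta)$, by (4) and $\varphi(1)\le s^{1/r}$. So assume that $s$ is large, and note that $s\le k\le n$.

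Let $h$ be minimal with $\Theta^h\ge s$, and take the tree of Lemma 3. Then $B^h\le(\Theta s)^{1/8}$. Take $J$ and $b_*$ from Lemma 1, and let $b$ be the largest multiple of $B^h$ not exceeding $b_*$. Since $b_*\ge s/5$ and $s$ is large,
$$b\asymp\sqrt{nk},\qquad C_0\le b\le n\le b^2,\qquad B^h\le\sqrt b.$$
Put
$$D=n/b,\qquad d=\big\lceil C_0D^{\frac{3r-2}{2-r}}\big\rceil.$$
The exponent is at least $1$, so $bd\ge C_0n$. Moreover, $b/d\asymp nD^{-2r/(2-r)}\asymp s$, and hence $Q_{b/d}\asymp Q_s$.

Let $X$ be given by Lemma 5. Apply that lemma to $x/\lambda$ and integrate against $\lambda^{r-1}d\lambda$. By (2) and Lemma 3,
$$d^{-1/r}\|Xx\|_r+\|x\|_r\asymp\|x\|_E+\|x\|_r.$$
Let $T$ be given by Lemma 6 for the matrices $\gamma W_j$, where $\gamma=(D/(81d))^{1/2}$. The choice of $d$ ensures that $\gamma d^{1/r}\asymp D^{2-1/r}$. So the operator $S=D^{1/r-2}T:M_n\to M_b$ satisfies
$$\|Sx\|_r+\|x\|_r\asymp\|x\|_E+\|x\|_r.$$

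Define $Ux\in M_{n+k}$ by writing $Sx$ into the empty square of $Jx$. Since $Sx$ is a submatrix of $Ux$, we have $\|Sx\|_r\le\|Ux\|_r$ and $\|Jx\|_r\le2\|Ux\|_r$. Hence $\|Ux\|_r\asymp\|Sx\|_r+\|x\|_r$, and
$$\|x\|_E\lesssim\|Ux\|_r\lesssim\Delta\|x\|_E.$$

**The lower bound.** Put $m=n+k\le2n$. Let $U:M_n\to M_m$ be any linear map with
$$\|x\|_E\le\|Ux\|_r\le\kappa\|x\|_E.$$
Let $w$ be a median of the $n^2$ singular values of $U$, viewed as a map from $S_2^n$ to $S_2^m$. We show that $1\lesssim w\lesssim\kappa/\Delta$.

We have $\Psi(U/w)\ge n^2/2$. Apply Lemma 7 to $U/w$, with $\ell_r^m$ in place of $E$, with $m$ in place of both $n$ and $s$, and with a small constant $\eta$. For a standard Gaussian $G\in M_n$ this gives
$$w\,n^{1/r+1/2}\lesssim\mathbb E\|UG\|_r\le\kappa\,\varphi(n)\,\mathbb E\|G\|_\infty\le2\kappa\,\varphi(n)\sqrt n.$$
Thus $w\lesssim\kappa/\Delta$.

Let $P$ be the orthogonal projection of $M_m$ onto the range of $U$, and put $V=wU^{-1}P$. At least $n^2/2$ singular values of $V$ are at least $1$. Let $V_0$ be obtained by truncating the singular values of $V$ at $1$.

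Choose a uniform random set $I$ of $s$ columns, and let $P_I$ be the projection of $M_m$ onto the matrices supported on these columns. Then $\mathbb E_IP_I=(s/m)\,\mathrm{Id}$. The singular values of $V_0P_I$ are at most $1$, and at most those of $VP_I$. Hence
$$\mathbb E_I\Psi(VP_I)\ge\mathbb E_I\|V_0P_I\|_2^2=\frac sm\Psi(V)\ge\frac{ms}8.$$
Since $\Psi(VP_I)\le\operatorname{rank}P_I=ms$, it follows that $\mathbb E_I\Psi(VP_I)^{1/2}\ge\sqrt{ms}/8$.

Apply Lemma 7 to $VP_I$ with a small constant $\eta$, and average over $I$. For a standard Gaussian $G\in M_m$, independent of $I$, we obtain
$$s^{1/r}\sqrt m\lesssim\mathbb E\|VP_IG\|_E\le w\,\mathbb E\|PP_IG\|_r.\tag{19}$$

The matrix $P_IG$ has rank at most $s$, so $\mathbb E\|P_IG\|_r\le s^{1/r}\sqrt m$. The projection $\mathrm{Id}-P$ has rank $m^2-n^2\le2mk$. Therefore
$$\mathbb E\|(\mathrm{Id}-P)P_IG\|_r\le m^{1/r-1/2}\sqrt{2sk}\lesssim s^{1/r}\sqrt m,$$
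where the last step uses $(k/n)^{1/2}\le(s/n)^{1/r-1/2}$. So the right side of (19) is at most $Cw\,s^{1/r}\sqrt m$, and $w\gtrsim1$. We conclude that $\kappa\gtrsim\Delta$. $\square$

## 4 Remarks

The bound of [F-G] for $\ell_p^n$ contains a power of $\log(1/\varepsilon)$, and the answer for matrices does not. In the proof this can be traced to the nets. The logarithm of the size of a net of $\rho$-sparse vectors is of order $\rho\log(en/\rho)$. For matrices of rank $\rho$ it is of order $n\rho$, which is just the number of parameters.

The obvious place for the block $Sx$ is the $k\times k$ corner opposite to $x$. That corner holds only $k^2$ of the $2nk+k^2$ new entries. Lemma 1 makes a fixed proportion of all the new entries available, and this is why the upper bound meets the lower bound.

The lower bound uses the assumption on $E$ only through (5). The upper bound uses an embedding of $E$ into a commutative $L_r$ space, in Lemma 3. We do not know whether it remains true when one assumes only that $S_E^n$ embeds into $S_r^m$ for some $m$. The construction is random and isomorphic, and the constants it gives are not uniform as $r\to2$.
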